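# On the Regions of Correctly Specified Multiple-Output Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Directional multiple-output quantile regression fits a linear quantile model to every projection of the response and intersects the fitted halfspaces. We ask which regions can result when all these models are exactly true, in every direction and at every order. For densities with finite means, a fixed copula or a random coefficient structure allows only the location-scale model, whose cuts are homothetic. We show that the general answer is very different. Let the response have dimension $m\ge2$ and let the regressors be bounded. Then every compact convex set is approximated, at all orders close enough to $1/2$ from below, by the region of an exactly linear model with log-concave, nearly Gaussian conditional densities. At any prescribed order in $(0,1/2)$, such an approximation is possible with a smooth bounded response, provided that the set contains the graph of an affine map over the range of the regressors. When that range is a simplex and the order is at most $1/(m+1)$, this characterizes the limits of the regions. The main tool is an explicit construction that satisfies all Helgason–Ludwig moment conditions while keeping all quantiles linear.

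*Key words:* Multiple-output regression, Quantile regression, Halfspace depth, Correct specification, Radon transform

*MSC:* 62H05, 62J05, 44A12

## 1. Introduction.

### 1.1. Directional regression quantiles.

Let $Y$ be an $m$-variate response and $X=(1,W')'$ a $p$-variate regressor. Following the projection approach of Kong and Mizera [12], Paindaveine and Šiman [13], hereafter PŠ11, run a Koenker–Bassett [10] regression of $u'Y$ on $X$ for each unit vector $u$. The fits of order $\tau$ enclose a convex region $R(\tau)$ in the $(w,y)$-space. PŠ11 prove that, at the population level, it equals the region of Hallin, Paindaveine, and Šiman [6]. They read trend and variability from its cuts at fixed $w$.

This reading is exact if the conditional quantiles of all projections really are linear in $X$. For $m=1$ that assumption is well understood, since any coefficient curve without crossings defines a model. For $m\ge2$, infinitely many univariate models have to be the projections of one multivariate model. We therefore ask: *which convex sets can be regression quantile regions when the regression is correctly specified?*

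### 1.2. Earlier work.

The obvious correctly specified model is the location-scale one,

$$Y=\mathbb C X+(\gamma'X)\,V,\qquad \gamma'X>0,\quad V\text{ independent of }W. \tag{1.1}$$

Its cuts can move and grow with $w$, but they cannot change shape.

The literature suggests that there is little else. Wei [16] stresses how strong linearity in all directions is. Hallin, Lu, Paindaveine, and Šiman [5] motivate local methods by the fact that the linear regions generally say little about the conditional distributions, and they name the homoscedastic linear model as the only exception. In optimal transport, the same compatibility problem concerns geodesics of the sliced Wasserstein distance. Translated and dilated copies of one measure are the classical compatible families [2]. Park and Slepčev [14] and Kitagawa and Takatsu [9] exhibit pairs of measures that no geodesic joins. We know of no earlier description of the regions that correctly specified models can have.

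### 1.3. Our contribution.

We first explain why examples are hard to find: for densities with finite means, fixed copulas and random coefficients lead back to (1.1). We then prove that *every* compact convex set is approximately the region of an exactly linear model, at orders close enough to $1/2$. At a prescribed order, the same holds for every such set that contains an affine graph over the range of $W$ (Theorem 4.1). Only the region is approximated. Linearity is exact in all directions and at all orders.

The obstacle is that the $l$th conditional moment of $u'Y$ must be a polynomial of degree $l$ in $u$, for all $l$ and $w$. These are infinitely many nonlinear conditions on the regression coefficients. We meet them all at once by coupling each central order with finitely many outer orders, whose quantiles move like the roots of a polynomial.

Section 2 defines linear models and proves the rigidity statement. Section 3 gives the construction, and Section 4 applies it to quantile regions. Section 5 contains final comments. Proofs are collected in the Appendix.

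## 2. Linear models.

Throughout, $m\ge2$, $p\ge2$, and $W$ has a density whose support $\mathcal W\subset\mathbb R^{p-1}$ is compact and convex. We write $x=(1,w')'$. The canonical basis of $\mathbb R^p$ is $e_1,\dots,e_p$, and $e:=e_1$, so that $e'x=1$. Smooth means $C^\infty$, and $q_\tau$ denotes the univariate $\tau$-quantile.

**Definition 2.1.** *A family $(P_w)_{w\in\mathcal W}$ of conditional distributions of $Y$ is a* linear model *if, for all $\tau\in(0,1)$ and $u\in\mathcal S^{m-1}$, there is $a_{\tau u}\in\mathbb R^p$ such that*

$$q_\tau(u'Y\mid W=w)=a_{\tau u}'x\qquad\text{for all }w\in\mathcal W.$$

*It is* regular *if $P_w$ has a density $f_w(y)$ that is smooth in $(w,y)$, each set $\{f_w>0\}$ is an open ball or $\mathbb R^m$, and $\sup_w\int|y|f_w(y)\,dy<\infty$.*

In a regular model, $(W,Y)$ has finite means and a density with connected support, which is Assumption (A) of PŠ11. The vector $a_{\tau u}$ minimizes the expected check loss conditionally on each $w$. It is therefore the projection regression quantile, which is unique by Proposition 2.1 of PŠ11. Since $a_{\tau(-u)}=-a_{(1-\tau)u}$, the projection region is

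$$R(\tau)=\{(w,y)\in\mathbb R^{p-1}\times\mathbb R^m:\ u'y\le a_{(1-\tau)u}'x\ \text{ for all }u\in\mathcal S^{m-1}\}. \tag{2.1}$$

By Theorems 4.3 and 4.1(i) of PŠ11, this is also the region of [6], and its cut at $w\in\mathcal W$ is the order-$\tau$ halfspace depth region of $P_w$.

Two standard ways of building multivariate regression models give nothing new.

**Proposition 2.1.** *Consider a linear model whose $P_w$ have densities and finite means. Assume either that (a) there is a random $m\times p$ matrix $\mathbb B$ such that $P_w$ is the law of $\mathbb Bx$ for all $w\in\mathcal W$, or that (b) the copula of $P_w$ does not depend on $w$. Then the model is of the form (1.1).*

Case (a) includes the linear vector quantile regression model of [3]. Finite means are needed: independent Cauchy coordinates with different linear scales form a linear model that satisfies (a) and (b).

## 3. Construction of exactly linear models.

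We write $\langle\cdot\rangle=(1+|\cdot|^2)^{1/2}$. We fix an even smooth function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and is positive exactly on $(-\frac12,\frac12)$. A map $F$ on $\mathcal S^{m-1}\times\mathbb R$ is *odd* if $F(-u,-s)=-F(u,s)$.

### 3.1. From projections to densities.

Let $\mathcal D$ be the space of odd, smooth, compactly supported real functions on $\mathcal S^{m-1}\times\mathbb R$. Its elements will be perturbations of the distribution functions of the projections. For $\Phi\in\mathcal D$, let $\mathcal I\Phi$ be the function on $\mathbb R^m$ whose Fourier transform at $\rho u$ is $\int \exp(\mathrm i\rho s)\,\partial_s\Phi(u,s)\,ds$. Put

$$\|\Phi\|_\alpha:=\max_{j+l\le 2m+4}\ \sup_{u,s}\ \langle s\rangle^{\alpha+j}\,|\partial_s^j\nabla_u^l\Phi(u,s)|.$$

**Lemma 3.1.** *Let $\Phi\in\mathcal D$.*

*(i) The function $\mathcal I\Phi$ is real, smooth and integrable, and its integral over $\{u'y\le s\}$ is $\Phi(u,s)$. On functions with a common compact support, $\mathcal I$ is continuous for uniform convergence of all derivatives.*

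*(ii) For $0\le\alpha\le\frac12$, we have $|\mathcal I\Phi(y)|\le C\|\Phi\|_\alpha\langle y\rangle^{-m-\alpha}$, where $C$ depends only on $m$.*

*(iii) Suppose that $\Phi=0$ for $|s|\ge A$ and that, for every $l\ge0$, $\int s^l\partial_s\Phi(u,s)\,ds$ agrees on the sphere with a polynomial of degree at most $l$. Then $\mathcal I\Phi(y)=0$ for $|y|\ge A$.*

Part (iii) is the Helgason–Ludwig range theorem [7].

### 3.2. Compensation of the moments.

Boman [1] showed that the tangent hyperplanes of a single symmetric convex contour can carry the Radon transform of a non-zero compactly supported distribution only if the contour is an ellipsoid. This suggests letting several contours compensate each other. We do so through a version of the classical residue identities of Euler, Jacobi and Abel.

Fix $n\ge1$, and put $d=2n+1$ and $J=\{-n,\dots,n\}$. Let $\theta_0(t)=0$, and $\theta_k(t)=k+t$ for $k\in J\setminus\{0\}$.

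**Lemma 3.2.** *There are $\beta_*>0$ and smooth real functions $z_k(t,\beta)$ and $M_{ik}(t,\beta)$, $i,k\in J$, defined for $|t|\le\frac12$ and $|\beta|\le\beta_*$, such that*

*(i) $z_k(t,0)=\theta_k(t)$, $\partial_\beta z_0(t,0)=1$, and $(M_{ik}(t,0))$ is the identity matrix;*

*(ii) $z_{-k}(-t,-\beta)=-z_k(t,\beta)$ and $M_{-i,-k}(-t,-\beta)=M_{ik}(t,\beta)$;*

*(iii) for every $l\ge0$, $\sum_kM_{ik}z_k^l$ is a polynomial in $\beta$ of degree at most $l/d$. It equals $1$ for $l=0$.*

A *reference function* is a spherically symmetric Schwartz function $f_*\ge0$ such that $\{f_*>0\}$ is an open ball or $\mathbb R^m$. We denote its univariate marginal by $g_*$ and put $G_*(s)=\int_{-\infty}^sg_*$. If the conditional density is proportional to $f_*$ for all $w$, the regression coefficients run along the line $r\mapsto re$. We wish to bend the central part of this line into $re+b(u,r)$.

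Here $b$ is a smooth odd $\mathbb R^p$-valued map with compact support in $\mathcal S^{m-1}\times(-B,B)$, and it is a polynomial of degree at most $n$ in $u$ for each $r$. Choose $0<\eta\le1$ and $L\ge8B$, and put $\gamma=1/(8Bd^p)$. Expand $b$ as

$$b=\sum_{j=1}^p\beta_j v_j,\qquad v_1=e,\quad v_j=d^{j-1}e+\eta e_j\quad(j\ge2),$$

and assume that $|\beta_j(u,r)|\le\beta_*L$ for all $j,u,r$.

For $\mathbf k\in J^p$, let $n_{\mathbf k}=\sum_jd^{j-1}k_j$ and $n^*_{\mathbf k}=\sum_{j:k_j\ne0}d^{j-1}$. Define the affine functions

$$\sigma_{\mathbf k}(r):=r+L\sum_jd^{j-1}\theta_{k_j}(\gamma r)=Ln_{\mathbf k}+\dot\sigma_{\mathbf k}\,r,\qquad \dot\sigma_{\mathbf k}=1+\gamma Ln^*_{\mathbf k}.$$

The $n_{\mathbf k}$ are distinct integers with $|n_{\mathbf k}|<d^p/2$. The interval $I_{\mathbf k}:=\sigma_{\mathbf k}([-B,B])$ lies within $L/4$ of $Ln_{\mathbf k}$. These intervals are thus disjoint, and $I_{\mathbf 0}=[-B,B]$. Put

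$$c^0(\sigma):=\sigma e+\eta L\sum_{\mathbf k\neq\mathbf 0}\zeta\Big(\frac\sigma L-n_{\mathbf k}\Big)\sum_{j\ge2}\theta_{k_j}\big(\gamma\sigma_{\mathbf k}^{-1}(\sigma)\big)e_j=:\sigma e+\eta L\,\Theta\Big(\frac\sigma L\Big). \tag{3.1}$$

The map $\Theta$ is supported in $\{\frac12\le|z|\le d^p\}$. Since $\gamma L/\dot\sigma_{\mathbf k}\le1$ for $\mathbf k\ne\mathbf 0$, it is bounded, with each of its derivatives, independently of $L$ and $\eta$.

We now define a coefficient curve $c(u,\sigma)$ and a weight $g(u,\sigma)$ on it. Outside the $I_{\mathbf k}$, let $c=c^0$ and $g=g_*$. For $|r|\le B$, let $\omega_{\mathbf i}(r):=g_*(\sigma_{\mathbf i}(r))\dot\sigma_{\mathbf i}$ and

$$c(u,\sigma_{\mathbf k}(r)):=re+L\sum_jz_{k_j}\Big(\gamma r,\frac{\beta_j(u,r)}L\Big)v_j, \tag{3.2}$$

$$g(u,\sigma_{\mathbf k}(r))\,\dot\sigma_{\mathbf k}:=\sum_{\mathbf i\in J^p}\omega_{\mathbf i}(r)\prod_jM_{i_jk_j}\Big(\gamma r,\frac{\beta_j(u,r)}L\Big). \tag{3.3}$$

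Where $b=0$, and in particular near the endpoints of each $I_{\mathbf k}$, these formulas reduce to $c^0$ and $g_*$. Hence $c$ and $g$ are smooth. Finally, let $\Delta(u,\sigma):=\int_{-\infty}^\sigma(g(u,\cdot)-g_*)$.

**Proposition 3.1.** *Assume that $\partial_\sigma\,x'c(u,\sigma)>0$ for all $u$, $\sigma$ and $w\in\mathcal W$. Let $\sigma_w(u,\cdot)$ be the inverse of $x'c(u,\cdot)$, and put*

$$\Phi_w(u,s):=G_*(\sigma_w(u,s))-G_*(s)+\Delta(u,\sigma_w(u,s)). \tag{3.4}$$

*Then $\Phi_w\in\mathcal D$, and $\mathcal I\Phi_w$ vanishes outside the ball $\{|y|\le d^pL\}$. If $f_*$ and all $f_*+\mathcal I\Phi_w$ are positive on this ball, then the densities proportional to $f_*+\mathcal I\Phi_w$ form a regular linear model. Its coefficients are*

$$a_{\tau u}=c(u,\sigma),\qquad\text{where }\ G_*(\sigma)+\Delta(u,\sigma)=\tau\textstyle\int f_*. \tag{3.5}$$

### 3.3. Exact truncation.

Proposition 3.1 allows us to cut off heavy tails without losing linearity. For $0<\alpha\le\frac12$, consider the unnormalized spherical Student density and its marginal,

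$$f_\alpha(y)=\kappa_\alpha\langle y\rangle^{-m-\alpha},\qquad g_\alpha(s)=\langle s\rangle^{-1-\alpha},\qquad \kappa_\alpha=\frac{\Gamma(\frac{m+\alpha}2)}{\pi^{(m-1)/2}\,\Gamma(\frac{1+\alpha}2)}.$$

Let $G_\alpha(s)=\int_{-\infty}^sg_\alpha$, and let $r_\alpha(\tau)$ be the $\tau$-quantile of the normalized $g_\alpha$.

Let $a(u,r)$ be a smooth odd $\mathbb R^p$-valued map that equals $re$ for large $|r|$ and satisfies $\partial_r\,x'a>0$ for all $w\in\mathcal W$. Write $r_w(u,\cdot)$ for the inverse of $x'a(u,\cdot)$, and $\Psi_w(u,s):=G_\alpha(r_w(u,s))-G_\alpha(s)$. We call $a$ *$\alpha$-admissible* if

$$\inf_{w\in\mathcal W,\ y\in\mathbb R^m}\ \mathcal I\Psi_w(y)/f_\alpha(y)>-1. \tag{3.6}$$

The functions $f_\alpha+\mathcal I\Psi_w$ then define a linear model with coefficients $a(u,r_\alpha(\tau))$. This model has no finite mean, so no moment condition restricts it.

**Theorem 3.1.** *If $a$ is $\alpha$-admissible, there is a sequence of regular linear models, each with a bounded response, whose coefficients converge to $a(u,r_\alpha(\tau))$, uniformly in $u$ and locally uniformly in $\tau\in(0,1)$.*

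## 4. Quantile regions.

### 4.1. Coefficients at a prescribed order.

For a smooth function $\psi$ on $\mathcal S^{m-1}$, let $\mathcal T\psi$ be the restriction to $\mathbb R^m\setminus\{0\}$ of the inverse Fourier transform of $-\psi(\xi/|\xi|)-\psi(-\xi/|\xi|)$. It is a continuous function; see (A.3). Put $\kappa_0=\lim_{\alpha\to0}\kappa_\alpha=\Gamma(m/2)\pi^{-m/2}$.

**Proposition 4.1.** *Let $h:\mathcal S^{m-1}\to\mathbb R^p$ be smooth. Assume that, for all $w\in\mathcal W$ and $\lambda\in[0,1]$,*

$$h'x>0\quad\text{and}\quad \mathcal T\log(1-\lambda+\lambda h'x)>-\kappa_0\qquad\text{on }\mathcal S^{m-1}. \tag{4.1}$$

*Then, for every $\tau\in(0,\frac12)$, $h$ is a uniform limit of maps $u\mapsto a_{(1-\tau)u}$ of regular linear models with bounded responses.*

For even $h$, (4.1) is a strict form of the Fourier criterion for embedding in $L_0$ [8]. Koldobsky [11] proved that this criterion is necessary for all projections of a random vector to have the same law up to scale. Note that (4.1) puts no constraint on the odd part of the logarithm. To check it, we use the next lemma, a form of the fact that subspaces of $L_\delta$ embed in $L_0$ [8].

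**Lemma 4.1.** *Let $0<\delta\le1$, and let $Q(\xi)=\sum_j|\mathbb A_j\xi|^\delta$ be a non-empty finite sum with invertible matrices $\mathbb A_j$. Then $\mathcal T\log Q>-\delta\kappa_0$ on $\mathcal S^{m-1}$.*

For example, take $\mathcal W=[0,1]$ and $h(u)'x=(1-w)|\mathbb A_0u|+w|\mathbb A_1u|$. Lemma 4.1 with $\delta=1$ gives (4.1). Up to an arbitrarily small error, the order-$\tau$ cut of a bounded linear model can thus pass from any centered ellipsoid at $w=0$ to any other at $w=1$.

### 4.2. The possible regions.

We write $K^\varepsilon$ for the closed $\varepsilon$-neighborhood of $K$.

**Theorem 4.1.** *Let $K\subset\mathbb R^{p-1}\times\mathbb R^m$ be non-empty, compact and convex, and let $\varepsilon>0$.*

*(i) Let $f_*$ be a reference function with integral one that is positive on the closed unit ball, and let $q\in\mathbb N$. There is $\tau_0<\frac12$ such that, for every $\tau\in(\tau_0,\frac12)$, some regular linear model satisfies*

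$$K\subset R(\tau)\subset K^\varepsilon. \tag{4.2}$$

*Moreover, after $Y$ is multiplied by a positive constant, the conditional densities of this model differ from $f_*$ by functions that are supported in the unit ball and have $C^q$ norm at most $\varepsilon$.*

*(ii) Assume that $K$ contains the graph of an affine map $\mathcal W\to\mathbb R^m$. Then, for every $\tau\in(0,\frac12)$, some regular linear model with a bounded response satisfies (4.2).*

In (i), a standard normal $f_*$ with $q=2$ and small $\varepsilon$ gives log-concave conditional densities, and a compactly supported $f_*$ gives a bounded response. The theorem has no single-output analog, since for $m=1$ the region is an intersection of two halfspaces.

**Corollary 4.1.** *Let $\mathcal W$ be a simplex (as it always is for $p=2$), and let $0<\tau\le1/(m+1)$. A compact set is a Hausdorff limit of regions $R(\tau)$ of regular linear models if and only if it is convex and has a non-empty cut at every $w\in\mathcal W$. The responses can be taken bounded.*

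Consider the heteroscedastic example in Figure 8 of PŠ11, whose scale is proportional to $\sqrt w$. That model is not linear, but its conditional depth regions of any order $\tau<\frac12$ form a convex tube around a line segment. By Theorem 4.1(ii), an exactly linear model reproduces this tube to any accuracy. So a curved tube, or cuts that change shape, cannot by themselves rule out linearity.

## 5. Final comments.

In a linear model with finite second moments, the squared sliced Wasserstein distance between $P_w$ and $P_{\tilde w}$ is $\iint(a_{\tau u}'(x-\tilde x))^2\,d\tau\,du$, a quadratic form in $w-\tilde w$. Our bounded models are therefore flat families of smooth compactly supported densities in which every segment is a geodesic. This complements the non-existence results of [9, 14].

The results have limits. Theorem 4.1 prescribes one order at a time and approximates $K$ rather than attaining it. In (i), $\tau_0$ depends on $K$, $\varepsilon$, $f_*$ and $q$. In (ii), the response is spread over many orders of magnitude. At a fixed order, we have determined the closure of the class of regions only in the setting of Corollary 4.1. Finally, nothing here contradicts the warning in [5] about misspecified linear fits.

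## A. Appendix.

**Proof of Proposition 2.1.** Under (b), let $U$ follow the common copula, and let $b_j(t)'x$ be the conditional $t$-quantile of $Y_j$. The matrix with rows $b_j(U_j)'$ satisfies (a). So assume (a). The matrix $\mathbb B$ is integrable because the vectors $x$ span $\mathbb R^p$.

Fix an interior point $w_0$ of $\mathcal W$, an index $j\ge2$, and $t>0$ so small that $x_0\pm te_j$ correspond to points of $\mathcal W$. Put $V=\mathbb Bx_0$, $D=t\mathbb Be_j$ and $A_\pm=u'(V\pm D)$. Linearity gives $q_\tau(A_++A_-)=q_\tau(A_+)+q_\tau(A_-)$ for all $\tau$.

This forces comonotonicity [4], as follows. For integrable $A$, we have $\mathrm E(A-q_\tau(A))^+=\int_\tau^1(q_s(A)-q_\tau(A))\,ds$. With $Z_\pm=A_\pm-q_\tau(A_\pm)$, this yields $\mathrm E(Z_++Z_-)^+=\mathrm EZ_+^++\mathrm EZ_-^+$. Hence $Z_+Z_-\ge0$ almost surely, for every rational $\tau$. The distribution functions $F_\pm$ of $A_\pm$ are continuous, so $F_+(A_+)=F_-(A_-)$ almost surely.

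Any two points $(v,z)$ and $(\tilde v,\tilde z)$ in the support of $(V,D)$ therefore satisfy $|u'(z-\tilde z)|\le|u'(v-\tilde v)|$ for all $u$. So $z-\tilde z$ is a multiple of $v-\tilde v$. For three support points with non-collinear $v_1,v_2,v_3$, the three multiples agree, which gives $z_i=\lambda v_i+z_*$. For any other support point, $z-\lambda v-z_*$ is a multiple of each $v-v_i$, and so is zero. Thus $D=\lambda V+z_*$. Applying this to each $j$ gives $\mathbb Bx=\mathbb Cx+(\gamma'x)V$. The factor $\gamma'x$ equals $1$ at $w_0$, and it cannot vanish on $\mathcal W$ because $P_w$ has a density. □

**Proof of Lemma 3.1.** Suppose first that $\Phi$ is supported in $|s|\le1$. The Fourier transform of $\mathcal I\Phi$ is $F(\rho u)=-\mathrm i\rho\int\exp(\mathrm i\rho s)\Phi(u,s)\,ds$. Differentiating in polar coordinates and integrating by parts in $s$ gives

$$|\nabla^lF(\xi)|\le C\|\Phi\|_0\,|\xi|^{1-l}\langle\xi\rangle^{-m-2},\qquad l\le m+2.$$

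Split $F$ by a smooth dyadic partition of unity. The piece at $|\xi|\asymp2^j$ has an inverse transform bounded by $C\|\Phi\|_0\,2^{j(m+1)}(1+2^j)^{-m-2}(1+2^j|y|)^{-m-2}$. Summing over $j\in\mathbb Z$, we obtain

$$|\mathcal I\Phi(y)|\le C\|\Phi\|_0\langle y\rangle^{-m-1}. \tag{A.1}$$

Replacing $\Phi(u,s)$ with $\Phi(u,s/\lambda)$ replaces $\mathcal I\Phi(y)$ with $\lambda^{-m}\mathcal I\Phi(y/\lambda)$. So $\mathcal I\Phi$ is integrable for every $\Phi\in\mathcal D$. It is real because $F(-\xi)=\overline{F(\xi)}$. Its marginal in direction $u$ is $\partial_s\Phi(u,\cdot)$ by Fourier uniqueness. Smoothness and the continuity of $\mathcal I$ follow from the rapid decay of $F$. This proves (i).

Let $\varphi_j(s)=\zeta(2^{-j}s)-\zeta(2^{1-j}s)$ for $j\in\mathbb Z$. Suppose that $\Phi$ is odd, smooth for $s\ne0$, and satisfies $|s|^{\alpha+i}|\partial_s^i\nabla_u^l\Phi|\le A$ for $i+l\le2m+4$. Then (A.1) and scaling give

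$$|\mathcal I(\varphi_j\Phi)(y)|\le CA\,2^{-j(m+\alpha)}(1+2^{-j}|y|)^{-m-1}. \tag{A.2}$$

Since $1=\zeta+\sum_{j\ge1}\varphi_j$, summing (A.1) and (A.2) proves (ii).

For (iii), we use Theorems 2.6 and 2.10 in Chapter I of [7]. They state the following. Let $\phi(u,s)=\phi(-u,-s)$ be smooth and zero for $|s|\ge A$, and let its $l$th moment in $s$ be a homogeneous polynomial of degree $l$ in $u$, for every $l$. Then $\phi$ is the Radon transform of a smooth function that vanishes for $|y|\ge A$. The $l$th moment of $\partial_s\Phi$ has parity $(-1)^l$ and degree at most $l$, so inserting powers of $|u|^2$ makes it homogeneous of degree $l$. The resulting function is $\mathcal I\Phi$, by Fourier uniqueness. □

**Proof of Lemma 3.2.** Let $T_t(z)=z\prod_{k\ne0}(1-z/\theta_k(t))$. It has degree $d$ and the simple real roots $\theta_k(t)$, and $\partial_zT_t(0)=1$. For small $|\beta|$, let $z_k(t,\beta)$ be the root of $T_t(z)=\beta$ near $\theta_k(t)$. Put

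$$N_i(z)=\frac{T_t(z)}{z-\theta_i(t)},\qquad M_{ik}=\frac{N_i(z_k)}{\partial_zT_t(z_k)}.$$

As $N_i$ is a polynomial, these functions are smooth and satisfy (i). Part (ii) follows from $T_{-t}(-z)=-T_t(z)$. Integrating over a large circle gives

$$\sum_kM_{ik}z_k^l=\frac1{2\pi\mathrm i}\oint\frac{N_i(z)z^l}{T_t(z)-\beta}\,dz=\sum_{j\ge0}\frac{\beta^j}{2\pi\mathrm i}\oint\frac{z^l\,dz}{(z-\theta_i(t))\,T_t(z)^j}.$$

The $j$th integrand is $O(|z|^{l-1-jd})$ at infinity, so its integral vanishes for $j>l/d$. For $l=0$, the only remaining term is $1$. □

**Proof of Proposition 3.1.** By (3.3) and the case $l=0$ of Lemma 3.2(iii), $g(u,\cdot)$ and $g_*$ have the same integral. So $\Delta=0$ and $c=\sigma e$ for $|\sigma|\ge d^pL$, and $\Phi_w$ vanishes for $|s|\ge d^pL$. We have $\sigma_{-\mathbf k}(-r)=-\sigma_{\mathbf k}(r)$. With Lemma 3.2(ii), this shows that $c$ is odd and that $g(-u,-\sigma)=g(u,\sigma)$. Hence $\Delta$ and $\Phi_w$ are odd, and $\Phi_w\in\mathcal D$.

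A change of variables gives

$$\int s^l\partial_s\Phi_w(u,s)\,ds=\int(x'c(u,\sigma))^l\,g(u,\sigma)\,d\sigma-\int s^lg_*(s)\,ds.$$

Only the intervals $I_{\mathbf k}$ contribute terms that depend on $u$. With the arguments of $z$ and $M$ as in (3.2)–(3.3), their total contribution is

$$\int_{-B}^B\sum_{\mathbf i}\omega_{\mathbf i}(r)\sum_{\mathbf k}\Big(r+L\sum_j(x'v_j)z_{k_j}\Big)^l\prod_jM_{i_jk_j}\ dr.$$

Expand the power into monomials $\prod_jz_{k_j}^{l_j}$ with $\sum_jl_j\le l$. For each monomial, the sum over $\mathbf k$ factors as $\prod_j\sum_{k}M_{i_jk}z_k^{l_j}$. By Lemma 3.2(iii), this is a polynomial in $\beta_1,\dots,\beta_p$ of total degree at most $l/d$. It is therefore a polynomial in $u$ of degree at most $nl/d\le l$. Lemma 3.1(iii) now gives the statement on the support.

Under the positivity assumption, $f_*+\mathcal I\Phi_w$ is non-negative and has the same integral and the same positivity set as $f_*$. It is smooth in $(w,y)$ by Lemma 3.1(i). Its integral over $\{u'y\le x'c(u,\sigma)\}$ is $G_*(\sigma)+\Delta(u,\sigma)$, *which does not depend on $w$*. The quantiles of its projections are unique, so linearity and (3.5) follow. □

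**Proof of Theorem 3.1.** Put $b=a-re$, and choose $B$ so that $b$ is supported in $|r|<B$. The partial sums of the spherical harmonic expansion of $b$ in $u$ are odd, and they converge to $b$ with all derivatives. By Lemma 3.1(ii), the corresponding maps are eventually admissible. By a diagonal argument, we may thus assume that $b$ is a polynomial of degree at most $n$ in $u$, for some $n\ge1$.

We apply Section 3.2 with $\eta$ fixed, $L\to\infty$, and $f_*(y)=f_\alpha(y)\zeta(|y|/(4d^pL))$. The requirement $|\beta_j|\le\beta_*L$ holds for large $L$. Integrating the derivatives of $f_\alpha-f_*$ over hyperplanes gives

$$\sup_s|(g_\alpha-g_*)^{(j)}(s)|\le C_jL^{-1-\alpha-j},\qquad \sup_s|G_\alpha(s)-G_*(s)|\le CL^{-\alpha}.$$

In particular, the $\omega_{\mathbf i}$ and their derivatives are bounded uniformly in $L$.

Below, $O(\cdot)$ is uniform in $w$, covers any fixed number of derivatives, and may depend on $\eta$. The constants $C$ do not depend on $\eta$. By (3.3) and Lemma 3.2(i), $\Delta(u,\sigma_{\mathbf k}(r))=O(1/L)$ in the variables $(u,r)$. On each gap between the intervals, $\Delta$ is constant in $\sigma$ and is also $O(1/L)$. We compare $\Phi_w$ with $\Psi_w$ in three zones. Since $x'c=\sigma$ on the second zone and beyond the third, the zones are the same in $\sigma$ and in $s$.

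*Zone $|\sigma|\le B$.* Since $z_0(t,\beta)=\beta+\beta^2\times(\text{a smooth function})$, (3.2) gives $c=a+O(1/L)$. So $x'c$ has a positive derivative for large $L$, and $\Phi_w-\Psi_w=O(L^{-\alpha})$.

*Zone $B\le|\sigma|\le L/2$.* Here $\Psi_w=0$ and $\Phi_w=\Delta$. The contribution to $\|\Phi_w-\Psi_w\|_\alpha$ is $O(L^{\alpha-1})$.

*Zone $L/2\le|\sigma|\le d^pL$.* Again $\Psi_w=0$. We use the variables $\bar\sigma=\sigma/L$ and $\bar s=s/L$. On each $I_{\mathbf k}$ in this zone, $r$ is affine in $\bar\sigma$ with slope at most $1/\gamma$. By (3.1) and (3.2),

$$x'c/L=\bar\sigma+\eta\,x'\Theta(\bar\sigma)+O(1/L).$$

For small $\eta$ and large $L$, this map has a positive derivative, and $\sigma_w/L-\bar s$ has $C^{2m+4}$ norm at most $C\eta+o(1)$. Now

$$L^\alpha\big(G_*(\sigma_w)-G_*(s)\big)=\int_{\bar s}^{\sigma_w/L}L^{1+\alpha}g_*(Lz)\,dz,$$

and the integrand and its derivatives are bounded on $\frac12\le|z|\le d^p$, uniformly in $L$. So the first two terms of (3.4) contribute at most $C\eta+o(1)$ to the norm. The last term contributes $O(L^{\alpha-1})$.

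Altogether, $\limsup_{L}\sup_w\|\Phi_w-\Psi_w\|_\alpha\le C\eta$. By (3.6) and Lemma 3.1(ii), we can fix $\eta$ so small that $f_\alpha+\mathcal I\Phi_w>0$ for all $w$ and all large $L$. Since $f_*=f_\alpha$ on $\{|y|\le d^pL\}$, Proposition 3.1 yields a regular linear model with $|Y|\le2d^pL$. As $L\to\infty$, we have $G_*+\Delta\to G_\alpha$ uniformly and $c\to a$ locally uniformly. The convergence of the coefficients follows from (3.5). □

**Proof of Proposition 4.1.** We start with a formula for $\mathcal T$. Given $\psi$, define the odd function $\Psi^\psi(u,s)$ as $-\psi(u)$ for $s>0$ and $\psi(-u)$ for $s<0$. The Fourier transforms of $\sum_{|j|\le N}\mathcal I(\varphi_j\Psi^\psi)$ are uniformly bounded. By the Riemann–Lebesgue lemma, they converge at each $\rho u\ne0$ to $-\psi(u)-\psi(-u)$. By (A.2), the series itself converges locally uniformly away from the origin. Hence

$$\mathcal T\psi=\sum_{j\in\mathbb Z}\mathcal I(\varphi_j\Psi^\psi),\qquad \sup_{\mathcal S^{m-1}}|\mathcal T\psi|\le C\|\psi\|_{C^{2m+4}}. \tag{A.3}$$

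Choose a smooth $\chi:\mathbb R\to[0,1]$ that has compact support in $(0,\infty)$ and equals $1$ near $\log(1/(2\tau))$. Put

$$a(u,r):=r\big[e+\chi(\alpha\log r)(h(u)-e)\big],\qquad r>0,$$

and extend $a$ to an odd map. It equals $re$ for $|r|\le1$ and for large $|r|$. We claim that it is $\alpha$-admissible for all small $\alpha$.

Let $\psi_w(u,v)=\log(1-\chi(v)+\chi(v)h(u)'x)$. Then $\log x'a(u,r)=\log r+\psi_w(u,\alpha\log r)$, which has a positive derivative in $r$ for small $\alpha$. For $s>0$, the inverse is $r_w(u,s)=s\exp(-\phi(u,\alpha\log s))$, where $\phi=\phi(u,v)$ solves $\phi=\psi_w(u,v-\alpha\phi)$. This solution vanishes for $v\notin\operatorname{supp}\chi$. As $\alpha\to0$, it converges to $\psi_w$ with all derivatives, uniformly in $w$. Moreover,

$$\Psi_w(u,s)=-\int_{\log s-\phi(u,\alpha\log s)}^{\log s}\exp(-\alpha t)\,(1+\exp(-2t))^{-(1+\alpha)/2}\,dt. \tag{A.4}$$

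Thus $|s|^{\alpha+i}|\partial_s^i\nabla_u^l\Psi_w|$ is bounded uniformly in $\alpha$ and $w$. The support of $\Psi_w$ moves to infinity as $\alpha\to0$, so (A.2) gives $\sup_{w,y}|\mathcal I\Psi_w(y)|\to0$.

Suppose that the claim fails. Then there are $\alpha_\nu\to0$, $w_\nu\to w$ and $y_\nu$ along which the ratio in (3.6) has upper limit at most $-1$. By the preceding bound, $s_\nu:=|y_\nu|\to\infty$. Passing to a subsequence, we may assume that $y_\nu/s_\nu\to y_*$ and $\alpha_\nu\log s_\nu\to v\in[0,\infty]$. Let $\psi=\psi_w(\cdot,v)$, with $\psi=0$ if $v=\infty$.

By (A.4), the functions $\tilde\Psi_\nu(u,s):=s_\nu^{\alpha_\nu}\Psi_{w_\nu}(u,s_\nu s)$ converge to $\Psi^\psi$ with all derivatives, locally uniformly on $\{s\ne0\}$. By (A.2), $|\mathcal I(\varphi_j\tilde\Psi_\nu)|\le C\min(2^{-jm},2^{j/2})$ on the unit sphere. Dominated convergence, (A.3) and (4.1) give

$$\frac{\mathcal I\Psi_{w_\nu}(y_\nu)}{f_{\alpha_\nu}(y_\nu)}=\frac{\mathcal I\tilde\Psi_\nu(y_\nu/s_\nu)}{\kappa_0+o(1)}\longrightarrow\frac{\mathcal T\psi(y_*)}{\kappa_0}>-1.$$

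This contradiction proves the claim.

As $\alpha\to0$, we have $\alpha\int g_\alpha\to2$, and $\alpha\int_{\exp(v/\alpha)}^\infty g_\alpha\to\exp(-v)$ for $v>0$. Hence $\alpha\log r_\alpha(1-\tau)\to\log(1/(2\tau))$. For small $\alpha$, it follows that $a(u,r_\alpha(1-\tau))=r_\alpha(1-\tau)h(u)$. Fix such an $\alpha$, apply Theorem 3.1, and divide the responses by $r_\alpha(1-\tau)$. □

**Proof of Lemma 4.1.** The function $\exp(-tQ)$ is the characteristic function of a convolution of elliptical stable laws. This convolution has a density $p_t(y)$ that is positive and continuous in $(t,y)$. We have

$$-\log Q=\int_0^\infty\big(\exp(-tQ)-\exp(-t)\big)\frac{dt}t,$$

and the integral of the absolute value is $|\log Q|$. Fubini's theorem thus applies against Schwartz functions. It shows that the inverse Fourier transform of $-\log Q$ equals $\int_0^\infty p_t\,dt/t$ away from the origin. That of $-2\log|\xi|$ equals $\kappa_0|y|^{-m}$ there. Since $\log Q(\xi)=\delta\log|\xi|+\log Q(\xi/|\xi|)$, we conclude that $\mathcal T\log Q+\delta\kappa_0\ge2\int_1^2p_t\,dt/t>0$ on the sphere. □

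**Proof of Theorem 4.1.** Say that a bounded map $h:\mathcal S^{m-1}\to\mathbb R^p$ *frames* $K$ if the convex function $\sup_u(u'y-h(u)'x)$ of $(w,y)$ is negative on $K$ and positive on $\partial K^\varepsilon$. This property survives uniformly small changes of $h$. If $u\mapsto a_{(1-\tau)u}$ frames $K$, then (2.1) and convexity give (4.2).

Each point of $\partial K^\varepsilon$ is strictly separated from $K$. By compactness, there are finitely many affine functions that are negative on $K$ and whose maximum is positive on $\partial K^\varepsilon$. Because $m\ge2$, a small perturbation makes their $y$-gradients non-zero and pairwise non-parallel. After normalization they read $u_i'y-\ell_i'x$, with $u_i\in\mathcal S^{m-1}$ and $\ell_i\in\mathbb R^p$.

Choose smooth functions $\chi_i:\mathcal S^{m-1}\to[0,1]$ that equal $1$ near $u_i$. Take their supports so small that all the sets $\pm\operatorname{supp}\chi_i$ are disjoint, and that $u'y<\ell_i'x$ on $K$ for $u\in\operatorname{supp}\chi_i$. Let $A$ exceed $|y|$ and all $\ell_i'x$ on $K$.

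(i) Put

$$h(u)=Ae+\sum_i\big(\chi_i(u)-\chi_i(-u)\big)(\ell_i-Ae).$$

Let $(w,y)\in K$. For $u\in\operatorname{supp}\chi_i$, $h(u)'x$ is a convex combination of $A$ and $\ell_i'x$. For all other $u$, it is at least $A$. Also $h(u_i)=\ell_i$. Hence $h$ frames $K$. Since $h-Ae$ is odd in $u$, there is an odd polynomial map $\pi$, of degree at most some $n\ge1$, such that $A(e+\pi)$ frames $K$.

Apply Section 3.2 to the given $f_*$, with $L=d^{-p}$, $B=L/8$ and

$$b(u,r)=\mu\,\zeta(r/\nu)\,\pi(u),\qquad 0<\nu<B,\quad\mu\ge0.$$

For $\mu=0$, we have $c=c^0$ and $\Delta=0$. By (3.1) and Lemma 3.1(i), we can fix $\eta$ so small that all assumptions of Proposition 3.1 then hold and $\sup_w\|\mathcal I\Phi_w\|_{C^q}<\varepsilon$. For each $\nu$, these properties persist for all small $\mu>0$. We thus obtain regular linear models whose densities are as close to $f_*$ as required.

The product in (3.3) differs from its value at $b=0$ by at most $C\mu$, and only for $|r|\le\nu$. So $|\Delta|\le C\nu\mu$, with $C$ independent of $\nu$ and $\mu$. Let $\tau=1-G_*(\mu)$. Since $g_*(0)>0$, the solution $\sigma$ of (3.5) at order $1-\tau$ satisfies $|\sigma-\mu|\le C\nu\mu$ for small $\mu$. Then $\zeta(\sigma/\nu)=1$ for small $\mu$, and (3.2) gives $a_{(1-\tau)u}=\sigma e+\mu\pi(u)+O(\mu^2)$. Therefore

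$$\limsup_{\mu\to0}\ \sup_u\big|\mu^{-1}a_{(1-\tau)u}-e-\pi(u)\big|\le C\nu.$$

Fix $\nu$ small enough. Then $(A/\mu)a_{(1-\tau)u}$ frames $K$ for all small $\mu>0$, that is, for all $\tau<\frac12$ close enough to $\frac12$. Multiplying the response by $A/\mu$ proves (i).

(ii) Adding an affine function of $W$ to $Y$ preserves regular linear models and boundedness, and it applies the same shear to $R(\tau)$. After changing $\varepsilon$, we may therefore assume from the start that $\mathcal W\times\{0\}\subset K$. Then $0<\ell_i'x<A$ on $\mathcal W$. For $\delta,\nu\in(0,1]$, put $\varrho_i(u)=(1-(1-\nu^2)(u'u_i)^2)^{1/2}$ and

$$h(u)=Ae+\sum_i\chi_i(u)\big(1-\varrho_i(u)^\delta\big)(\ell_i-Ae).$$

As before, $u'y<h(u)'x$ on $K$ for all $u$. Moreover, $h(u_i)=\ell_i+\nu^\delta(Ae-\ell_i)$. So for each $\delta$, the map $h$ frames $K$ once $\nu$ is small. By Proposition 4.1 and a rescaling by $A$, it suffices to show that $h/A$ satisfies (4.1) for some $\delta$ and all $\nu$.

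Fix $w\in\mathcal W$ and $\lambda\in[0,1]$, and put $\lambda_i=\lambda(1-\ell_i'x/A)\in[0,1)$. Let

$$\psi=\log(1-\lambda+\lambda h'x/A),\qquad \psi_i=\log(1-\lambda_i+\lambda_i\varrho_i^\delta).$$

As $\varrho_i(u)=|\mathbb A_iu|$ for an invertible $\mathbb A_i$, Lemma 4.1 gives $\mathcal T\psi_i>-\delta\kappa_0$ on the sphere. With $\bar\chi_i(u)=\chi_i(u)+\chi_i(-u)$, the disjointness of the supports yields

$$\psi(u)+\psi(-u)-\sum_i\psi_i(u)=\sum_i\Big[\log\big(1-\lambda_i\bar\chi_i(1-\varrho_i^\delta)\big)-\log\big(1-\lambda_i(1-\varrho_i^\delta)\big)\Big].$$

The $i$th bracket vanishes on a fixed neighborhood of $\pm u_i$. Outside that neighborhood, $\varrho_i$ is bounded away from zero, so $1-\varrho_i^\delta$ has $C^{2m+4}$ norm at most $C\delta$ there, uniformly in $\nu$. For small $\delta$, the right-hand side therefore has $C^{2m+4}$ norm at most $C\delta$. Applying $\mathcal T$ and (A.3) gives $2\mathcal T\psi\ge-C\delta$ on the sphere, with $C$ independent of $\nu$, $\lambda$ and $w$. So (4.1) holds for small $\delta$. □

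**Proof of Corollary 4.1.** The regions are convex. Their cuts over $\mathcal W$ are halfspace depth regions in $\mathbb R^m$, which are non-empty for $\tau\le1/(m+1)$ by Proposition 9 in [15]. Both properties pass to compact Hausdorff limits. Conversely, pick a point in the cut at each vertex of $\mathcal W$. The convex hull of these points lies in the set and is the graph of an affine map on $\mathcal W$. Theorem 4.1(ii) then applies. □
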